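# Multimodal GPs: The Optimal Complexity Exponent of Posterior Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $K$ Gaussian processes (GPs) is a natural model for multimodal regression, but its marginal likelihood is a sum over $K^N$ assignments of observations to components. We determine the worst-case cost of inference in this model. For a Matérn prior of smoothness $\nu$ on $[0,1]^d$, let
$$\gamma=\frac{d-1}{2\nu+d}.$$
On every dataset with standardized responses, the marginal likelihood, predictive densities and posterior samples can be computed to inverse-polynomial accuracy in time $\exp(N^\gamma\,\mathrm{polylog}\,N)$. This is quasi-polynomial for one-dimensional inputs. For every $d\ge2$ and $\nu>0$, the exponent $\gamma$ is optimal for all three tasks under the randomized exponential time hypothesis. In these dimensions it is also NP-hard to approximate the log marginal likelihood within $N^{1-\theta}$, for any $\theta>0$.

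## 1 Introduction

A GP prior combined with Gaussian noise gives a posterior that can be computed in $O(N^3)$ operations. To describe a response with several modes, one can draw each observation from one of $K$ latent GPs. The posterior is then a mixture of $K^N$ Gaussian distributions.

Tekriwal, Risser, Luo and Noack (2026) take this count as their reason to replace the joint model by a decoupled one, the Generalized Gaussian Mixture Process (GGMP). A count of terms, however, does not prove that inference is hard, nor show how its cost depends on the kernel and the input dimension. This paper settles both questions for their joint model with Matérn priors.

- **An algorithm.** We perform inference in time $\exp(N^\gamma\,\mathrm{polylog}\,N)$. The inputs and mixture weights are arbitrary, the components may cross, and the data need not come from the model.

- **A matching lower bound.** For $d\ge2$, no smaller exponent is possible under the randomized exponential time hypothesis (rETH). Two components, one fixed kernel and one fixed noise variance suffice.

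- **Hardness of coarse approximation.** For $d\ge2$, an additive error of $N^{1-\theta}$ in the log marginal likelihood is NP-hard to achieve, although the quantity itself is $O(N)$.

The exponent has a geometric meaning. The data resolve the latent functions down to length $1/M$, where $M=N^{1/(2\nu+d)}$, so the model has about $M^d$ effective parameters. The cost is exponential only in the $M^{d-1}$ parameters that lie along a cut through the domain.

## 2 Related Work

### 2.1 GP mixtures and data association

The joint model is the overlapping mixture of GPs of Lázaro-Gredilla et al. (2012), who fit it variationally. A tempered form of its posterior appears in Lau et al. (2026). Fitting a mixture of linear regressions is NP-hard when the dimension grows (Yi et al., 2014). Here the dimension and the prior are fixed. We know of no earlier subexponential algorithm or hardness theorem at this level of generality for the Matérn mixture.

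### 2.2 Low-rank approximation and sampling

In conjugate regression, about $N^{d/(2\nu+d)}$ inducing variables preserve the optimal contraction rate (Nieman et al., 2022). Koehler et al. (2022) sample Ising models in time exponential in the number of outlying eigenvalues. Together these results suggest the exponent $d/(2\nu+d)$, which Theorem 1 improves. For other nonlinear models with Gaussian priors, Nickl and Wang (2024) prove polynomial-time guarantees on model-generated data, and Bandeira et al. (2023) prove lower bounds for local Markov chains. Our lower bound applies to all algorithms.

### 2.3 Separators and geometric lower bounds

Many geometric problems have optimal running-time exponent $1-1/d$ (Marx and Sidiropoulos, 2014; de Berg et al., 2020), and lattice spin glasses are NP-hard (Barahona, 1982). Those results do not apply directly here. A Matérn prior couples all pairs of observations, and a reduction cannot choose the couplings.

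We borrow shifted dissections from Arora (1998), product-form importance sampling from Aitchison (2019) and Kuntz et al. (2022), and the treatment of overlapping events from Karp et al. (1989). Describing a Gibbs measure through approximate mean-field fixed points follows Chatterjee and Dembo (2016) and Eldan and Gross (2018). The new ingredients are a short encoding of the posterior mean near a cut, and a wire construction that cancels the kernel's long-range interactions.

## 3 Approach

### 3.1 Multimodal GP model and inference tasks

Fix integers $d\ge1$ and $K\ge2$, and positive rationals $\nu,\lambda,c_\kappa$ and $\sigma_-\le\sigma_+$. Put $\alpha=\nu+d/2$. Let $f_1,\dots,f_K$ be independent centered GPs with Matérn covariance
$$\kappa(x)=\frac{c_\kappa}{(2\pi)^d}\int_{\mathbb R^d}e^{i\omega\cdot x}(\lambda^2+|\omega|^2)^{-\alpha}\,d\omega .$$

An *instance* consists of inputs $x_n\in[0,1]^d$, responses with $\sum_{n=1}^N y_n^2\le N$, probability vectors $(w_{nk})_k$, and noise levels $\sigma_{nk}\in[\sigma_-,\sigma_+]$. All are rational, with polynomial bit length. The per-observation and marginal likelihoods are
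$$\ell_n(g)=\sum_{k=1}^K w_{nk}\,\mathcal N(y_n\mid g_k,\sigma_{nk}^2),\qquad Z=\mathbb E\prod_{n=1}^N\ell_n\big(f(x_n)\big).$$
Expanding over assignments $r\in\{1,\dots,K\}^N$ gives
$$Z=\sum_r Z_r,\qquad Z_r=\Big(\prod_n w_{nr_n}\Big)\,\mathcal N(y\mid0,\Sigma_r+V_r),\tag{1}$$
where $(\Sigma_r)_{nn'}=\kappa(x_n-x_{n'})\mathbf 1\{r_n=r_{n'}\}$ and $V_r=\mathrm{diag}(\sigma_{nr_n}^2)$.

We consider three tasks:

1. Compute $Z$.
2. Compute the predictive density of the last response given the others, which is a ratio of two marginal likelihoods.
3. Sample $r$ from its posterior $Z_r/Z$. Given $r$, the latent functions have an ordinary Gaussian posterior.

### 3.2 A subexponential algorithm

**Theorem 1 (Upper bound).** *For every $a>0$ there are a constant $C$ and a randomized algorithm that runs in time $\exp(CN^\gamma\log^CN)$ on every instance with $N\ge2$. It returns an estimate $\check Z$ with*
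$$\mathbb E\,|\check Z/Z-1|\le N^{-a},$$
*and an assignment whose law is within total variation distance $N^{-a}$ of the posterior.*

Two runs give the predictive density. The algorithm, analyzed in Appendix A, has three stages.

First, we expand the prior in localized functions and cut the domain recursively. The coefficients that straddle a cut form a block. Conditioning on that block and the earlier ones separates the pieces.

Second, we list $\exp(N^\gamma\,\mathrm{polylog}\,N)$ candidates for the conditional mean of each block. A block may have far more than $N^\gamma$ coefficients, and its fine-scale coefficients are not negligible. We show that they can be reconstructed from a few nearby coefficients by iterating a mean-field equation.

Third, we use these lists as importance proposals and sum over all combinations of the draws by recursion on the cuts.

### 3.3 Optimality

The hypothesis rETH states that bounded-error randomized algorithms for 3-SAT need time exponential in the number of variables.

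**Theorem 2 (Lower bound).** *Let $d\ge2$ and $0<\theta\le1/(2\nu+d)$. The following problems are NP-hard:*

*(a) computing $\log Z$ within additive error $N^{1-\theta}$;*

*(b) computing the predictive density within a factor $1+N^{-\theta}$.*

*Under rETH, for every $\eta>0$, neither can be solved with probability $2/3$ in time $\exp(N^{(d-1)\theta-\eta})$. Under the same hypothesis, the posterior of $r$ cannot be sampled within total variation distance $1/2$ in time $\exp(N^{\gamma-\eta})$.*

The proof is in Appendix B. Unlabeled responses placed symmetrically about zero act as Ising spins. We arrange them in oscillating wires, each storing one bit. Oscillation suppresses the interaction between parallel wires, and reflection symmetry cancels it between crossing wires. A Max-Cut instance with nearly $N^\gamma$ vertices then fits in the unit cube.

Taking $\theta=1/(2\nu+d)$ gives the main result.

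**Corollary 3.** *Under rETH, at accuracy $1/N$, the infimum of the exponents $c>0$ for which time $\exp(N^c)$ suffices equals $\gamma$ for each of the three tasks.*

| $\gamma$ | $\nu=1/2$ | $\nu=3/2$ | $\nu=5/2$ |
|---|---|---|---|
| $d=1$ | $0$ | $0$ | $0$ |
| $d=2$ | $1/3$ | $1/5$ | $1/7$ |
| $d=3$ | $1/2$ | $1/3$ | $1/4$ |

## 4 Discussion and Conclusion

### 4.1 Limitations and future directions

The algorithm identifies an exponent, and its logarithmic factors are too large for practical use. The lower bound is a worst-case statement, so data drawn from the model may be easier. The hard instances use input-dependent weights in $\{0,\tfrac12,1\}$, as the joint model of Tekriwal et al. allows. We have not proved a matching lower bound when all weights must be equal. Nor do we determine whether polynomial time suffices for every $\nu$ when $d=1$.

### 4.2 Summary

In two or more input dimensions the joint model is provably intractable, which supports the use of alternatives such as the GGMP. Its cost is nevertheless far below $K^N$, and its exponent is determined exactly by smoothness and dimension.

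## A Proof of Theorem 1

**Convention.** Constants depend only on the fixed parameters and $a$, and $\tilde O$ hides powers of $\log N$. We take $N$ large, since small instances can be enumerated. Put $\epsilon=N^{-a-1}$ and $M=N^{1/(2\nu+d)}$. Distances in input space use the maximum norm. The proof only needs $|y|^2=O(N)$.

**Step 1 (A sparse expansion of the prior).** We use a Meyer-type partition of frequency space. Let $\vartheta$ be the primitive of $e^{-1/((t-1)(2-t))}\mathbf 1_{(1,2)}(t)$, normalized to rise from $0$ to $\pi/2$. Set
$$\varphi_0(\omega)=\cos\vartheta(|\omega|),\qquad \varphi_i(\omega)=\sin\vartheta(2^{1-i}|\omega|)\cos\vartheta(2^{-i}|\omega|)\quad(i\ge1).$$
Then $\sum_i\varphi_i^2=1$. Let $\psi_i$ have Fourier transform $\varphi_i\hat\kappa^{1/2}$, which is supported in $|\omega|\le2^{i+1}$. Poisson summation gives
$$\kappa(x-x')=\sum_{i\ge0}\ \sum_{z\in2^{-i}\mathbb Z^d}2^{-id}\psi_i(x-z)\psi_i(x'-z).$$
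After rescaling, these Fourier transforms are uniformly of Gevrey class 2. Hence
$$|2^{-id/2}\psi_i(x)|\le C2^{-i\nu}\exp(-c|2^ix|^{1/2}).$$

Keep the levels $i\le I=\lceil C\log N\rceil$, and truncate each function at distance $\Lambda2^{-i}$, where $\Lambda=C\log^2N$. Index the remaining functions by $j$, with centers $z_j$ and scales $h_j=2^{-i}$. Evaluating them at the inputs by quadrature gives, in polynomial time, a matrix $\Psi=(\psi_{nj})$ with
$$|\psi_{nj}|\le Ch_j^\nu\,\mathbf 1\{|x_n-z_j|\le\Lambda h_j\}.\tag{2}$$
Each row has at most $P=\tilde O(1)$ nonzero entries. We discard zero columns.

For large enough constants, $\Psi\Psi^\top$ is entrywise within $\epsilon N^{-3}$ of the kernel matrix. Since $V_r\succeq\sigma_-^2\mathrm{Id}$, this substitution changes every nonzero $Z_r$ by a factor $1+O(\epsilon/N)$. We may therefore work in the model
$$g_n=\sum_j\psi_{nj}\xi_j,\qquad \xi_j\sim\mathcal N(0,\mathrm{Id}_K)\ \text{independently}.$$

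**Step 2 (Regularity of the likelihood).** Define the misfit and the score by
$$\rho_n(g)=1-\log\big(\sqrt{2\pi}\,\sigma_-\ell_n(g)\big)\ge1,\qquad F_n(g)=\nabla\log\ell_n(g).$$
Let $e_n\in\mathbb R^K$ have entry $(y_n-g_{r_n})/\sigma_{nr_n}^2$ in position $r_n$ and zeros elsewhere. Given $g$, the posterior probability of $r_n=k$ is at most
$$\exp\big(\rho_n(g)-(y_n-g_k)^2/(2\sigma_{nk}^2)\big).$$
Thus $e_n$ has conditional mean $F_n(g)$ and sub-Gaussian norm at most $C\rho_n(g)^{1/2}$.

It follows that $|F_n|\le C\rho_n^{1/2}$, so $\rho_n^{1/2}$ is $C$-Lipschitz. Also, $\nabla F_n$ is the conditional covariance of $e_n$ minus a bounded diagonal matrix, so $\|\nabla F_n\|\le C\rho_n$. Consequently
$$|F_n(g')-F_n(g)|\le C\rho_n(g)\,|g'-g|\qquad\text{for all }g,g'.\tag{3}$$
For $|g'-g|\le1$ this follows from the derivative bound. Otherwise use $|F_n(g')|+|F_n(g)|\le C(\rho_n(g)^{1/2}+|g'-g|)$.

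**Step 3 (An approximate mean-field equation).** Let $(\xi,r)$ follow the joint posterior $\pi$. Define $\Psi_r$ by $(\Psi_r\xi)_n=g_{n,r_n}$, and put $D=\Psi_r^\top V_r^{-1}\Psi_r$. Then
$$\xi\mid r\sim\mathcal N\big(m,(\mathrm{Id}+D)^{-1}\big),\qquad m=\Psi_r^\top V_r^{-1}(y-\Psi_rm).$$
The mean $m=m(r)$ solves a ridge regression, and comparison with zero gives $|m|^2\le CN$. Write
$$\rho_n=\rho_n(g_n),\qquad \tau_j=\sum_n\psi_{nj}^2\rho_n,\qquad b_j=\sum_n\psi_{nj}F_n(g_n).$$
We claim that, with posterior probability at least $1-\epsilon$,
$$\sum_n\rho_n\le CN,\qquad |\xi_j-m_j|\le\log N,\qquad |m_j-b_j|^2\le\tau_j\log^2N\quad\text{for all }j.\tag{4}$$

By (1) and Hadamard's inequality, $Z\ge e^{-CN}$. The likelihood is at most $\exp(CN-\sum_n\rho_n)$, which gives the first bound. The second holds because the conditional covariance is at most $\mathrm{Id}$.

For the third, put $b'_j=\sum_n\psi_{nj}e_n$. Given $\xi$, the $e_n$ are independent, so $b'_j-b_j$ has sub-Gaussian norm at most $C\tau_j^{1/2}$. Given $r$, the vector $b'-m=-D(\xi-m)$ is centered Gaussian with covariance $D(\mathrm{Id}+D)^{-1}D\preceq D$. The $j$-th diagonal block of $D$ has trace at most $C\sum_n\psi_{nj}^2\le C\tau_j$. A union bound proves (4).

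Call $r$ *typical* if (4) holds for some $\xi$. Typical assignments have posterior mass at least $1-\epsilon$. In Steps 4 and 5 we fix such a pair $(\xi,r)$.

**Step 4 (A shifted dissection).** Translate $[-1,1)^d$ by a uniform vector in $[0,1]^d$, and subdivide it dyadically to depth $I$. Keep the cubes that contain an input. There are at most $N(I+1)$ of them.

Assign $j$ to the deepest cube containing every $x_n$ with $\psi_{nj}\ne0$. Let $S_Q$ be the block of indices assigned to $Q$. Then $g_n$ depends only on the blocks along the path from the root to the leaf containing $x_n$.

For a cube $Q$ of side $w$, let $\partial Q$ be the union of the boundaries of its $2^d$ subcubes, and put $h=w/M$. Call $j$ *fine* for $Q$ if $h_j\le h$, and *coarse* otherwise. With $t_*=\lceil2\log_2N\rceil$, define
$$U_t=\{j:\ \mathrm{dist}(z_j,\partial Q)\le2\Lambda h_j+3\Lambda(t_*-t)h\},\qquad 0\le t\le t_*.$$
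These decreasing sets have three properties.

- $S_Q\subset U_{t_*}$. Indeed, either the support of $j$ meets two subcubes, or $Q$ is a leaf and $w\le2h_j$.
- If $j\in U_{t+1}$ is fine and $\psi_{nj}\psi_{nj'}\ne0$ for some $n$, then $j'\in U_t$, by (2).
- $U_0$ contains $\tilde O(M^{d-1})$ coarse indices, by counting grid points near $\partial Q$ at each scale.

At any given depth, (2) and (4) show that the sum of $\tau_j$ over all fine indices is $\tilde O(NM^{-2\nu})=\tilde O(M^d)$. A fine index belongs to some $U_0$ at that depth only if $z_j$ is within $\tilde O(w/M)$ of a hyperplane of the shifted grid of mesh $w/2$. This has probability $\tilde O(1/M)$.

Sum over depths and apply Markov's inequality. With probability at least $1/2$ over the shift, every cube satisfies
$$\sum_{j\in U_0\text{ fine}}\tau_j\le A_0,\tag{5}$$
for a deterministic $A_0=\tilde O(M^{d-1})$ with $A_0\ge1$.

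**Step 5 (A short list for each block).** Assume (5), and put $\delta=c/P^2$ with $c$ small. Let $H$ consist of the indices in $U_0$ that are coarse or have $\tau_j>\delta$. Then $|H|\le A_1$ for a deterministic $A_1=\tilde O(M^{d-1})$. For $j\in H$, round $\xi_j$ to $\hat\xi_j\in(N^{-1}\mathbb Z\cap[-N,N])^K$.

Define vectors $\zeta^0,\dots,\zeta^{t_*}$ by $\zeta_j^t=\hat\xi_j$ on $H$ and
$$\zeta_j^{t+1}=\sum_n\psi_{nj}F_n\big((\Psi\zeta^t)_n\big),\qquad j\in U_{t+1}\setminus H,\tag{6}$$
with all other entries zero. Set $E_t=\sum_{j\in U_t\setminus H}|\zeta_j^t-m_j|^2$, so that $E_0\le CN$.

For $j\in U_{t+1}\setminus H$, inequality (3) and two applications of Cauchy–Schwarz give
$$|\zeta_j^{t+1}-b_j|^2\le C\tau_j\!\!\sum_{n:\,\psi_{nj}\ne0}\!\!\rho_n\big|(\Psi(\zeta^t-\xi))_n\big|^2
\le C\delta P\!\!\sum_{n:\,\psi_{nj}\ne0}\ \sum_{j'\in U_t}\rho_n\psi_{nj'}^2|\zeta^t_{j'}-\xi_{j'}|^2.$$
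Summing over $j$ bounds the total by
$$C\delta P^2\sum_{j'\in U_t}\tau_{j'}|\zeta^t_{j'}-\xi_{j'}|^2\le C\delta P^2\big(1+2\delta E_t+2A_0\log^2N\big).$$
The term $1$ covers the rounding errors, since $\sum_j\tau_j\le CPN$. Combining this with the last bound in (4) gives
$$E_{t+1}\le\tfrac12E_t+3A_0\log^2N.$$
Thus $E_{t_*}=\tilde O(M^{d-1})$. The indices in $H$ add at most $4A_1\log^2N$ to the squared distance from $m$.

The iteration (6) depends on $(\xi,r)$ only through $H$ and the rounded values. The algorithm runs it for *every* subset of $U_0$ of size at most $A_1$ and every choice of rounded values. Let $\mathcal M_Q$ be the list of outputs $\zeta^{t_*}$ restricted to $S_Q$. Its size is at most $N^{CA_1}$.

Choose $A=\tilde O(M^{d-1})$ large enough, and in particular so that $|\mathcal M_Q|\le e^A$. Call a shift *good for $r$* if every cube satisfies
$$\min_{\zeta\in\mathcal M_Q}|\zeta-m_{S_Q}(r)|^2\le A,\qquad K\sum_{j\in S_Q}\log\Big(1+\sigma_-^{-2}\sum_n\psi_{nj}^2\Big)\le A.\tag{7}$$
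The second condition also follows from (5), because a coarse index contributes $O(\log N)$ and a fine one contributes $O(\tau_j)$. A random shift is therefore good for each typical $r$ with probability at least $1/2$. Goodness can be tested in time $e^A\mathrm{poly}(N)$.

**Step 6 (Product-form importance sampling).** Fix a shift, and let $\phi$ denote the standard Gaussian density in any dimension. For each cube, draw $J$ independent samples from
$$q_Q=\frac1{|\mathcal M_Q|}\sum_{\zeta\in\mathcal M_Q}\phi(\cdot-\zeta).$$
Choosing one sample per cube defines a vector $\xi$. Let $\hat Z$ be the average, over all such choices, of
$$\prod_Q\frac{\phi(\xi_{S_Q})}{q_Q(\xi_{S_Q})}\prod_n\ell_n(g_n).$$
Once the choices at a cube and its ancestors are fixed, the sum factorizes over its children. Recursion therefore computes $\hat Z$ in $J^{I+1}e^A\mathrm{poly}(N)$ operations.

Expanding the likelihood gives $\hat Z=\sum_r\hat Z_r$ with $\mathbb E\hat Z_r=Z_r$. The same recursion samples a choice in proportion to its weight. Drawing $r$ given that $\xi$ then produces $r$ with probability $\hat Z_r/\hat Z$.

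Suppose the shift is good for $r$ and $Z_r>0$. For a set $\mathcal U$ of cubes, let $\pi_{\mathcal U}$ be the marginal density of their blocks under $\pi(\cdot\mid r)$, and let $q_{\mathcal U}=\prod_{Q\in\mathcal U}q_Q$.

The precision matrix of $\pi_{\mathcal U}$ lies between $\mathrm{Id}$ and the corresponding principal submatrix of $\mathrm{Id}+D$. Hadamard's inequality and (7) give $\pi_{\mathcal U}^2\le e^{A|\mathcal U|}\phi(\cdot-m_{\mathcal U})^2$. Since $\int\phi(\cdot-m)^2/\phi(\cdot-\zeta)=e^{|m-\zeta|^2}$,
$$\int\pi_{\mathcal U}^2/q_{\mathcal U}\le e^{3A|\mathcal U|}.$$

Two uniform choices agree on exactly the cubes in $\mathcal U$ with probability at most $J^{-|\mathcal U|}$. In that case the expected product of their normalized weights is the integral above. Hence
$$\mathrm{Var}(\hat Z_r/Z_r)\le(1+e^{3A}/J)^{N(I+1)}-1\le\epsilon^2\tag{8}$$
for $J=\lceil2N(I+1)e^{3A}/\epsilon^2\rceil$.

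**Step 7 (Combining shifts).** Run Step 6 for $I'=\lceil\log_2(1/\epsilon)\rceil$ independent shifts. Let $i(r)$ be the first shift that is good for $r$, if there is one, and put $\tilde Z=\sum_r\hat Z_r^{(i(r))}$, omitting the other assignments. A typical $r$ is omitted with probability at most $\epsilon$. With (8), this gives $\mathbb E|\tilde Z-Z|\le3\epsilon Z$.

For each shift $i$, draw $J'=\lceil(I'/\epsilon)^2\rceil$ assignments from $\hat Z_r^{(i)}/\hat Z^{(i)}$. Give a draw weight $\hat Z^{(i)}/J'$ if $i(r)=i$, and weight zero otherwise. Let $\check Z$ be the total weight.

Conditionally on Step 6, $\check Z$ has mean $\tilde Z$ and standard deviation at most $\sum_i\hat Z^{(i)}/\sqrt{J'}$. Thus $\mathbb E|\check Z/Z-1|\le4\epsilon$.

Output one draw in proportion to its weight, or an arbitrary assignment if $\check Z=0$. Let $\check Z_r$ be the total weight on $r$. Then $\mathbb E\check Z_r\le Z_r$, and
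$$\sum_r\big|\mathbb P(\text{output}=r)-Z_r/Z\big|\le\mathbb E|1-\check Z/Z|+(1-\mathbb E\check Z/Z)\le8\epsilon.$$

The total time is $\exp(\tilde O(M^{d-1}))$, and $M^{d-1}=N^\gamma$. Polynomially many bits of precision suffice: the recursion adds and multiplies positive numbers, and rounding in (6) or (7) is absorbed into $A$. ∎

## B Proof of Theorem 2

**Convention.** Notation introduced here is local to this appendix. We use one noise level, which we rescale to $1$, and give weight zero to all components after the second. Since $d\ge2$, we have $\alpha>1$ and $\beta:=d+2\alpha>d+2$.

The quasi-linear PCP theorem (Dinur, 2007) and the linear-size reductions of Papadimitriou and Yannakakis (1991) give the following result.

**Gap Max-Cut.** *There are constants $\Delta\ge2$ and $c_1>0$ and a polynomial-time map taking a 3-SAT formula with $m$ clauses to an integer $k_*$ and a graph of maximum degree $\Delta$ on $n\le m\,\mathrm{polylog}\,m$ vertices. The maximum cut is at least $k_*$ if the formula is satisfiable, and at most $k_*-c_1n$ otherwise.*

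By the sparsification lemma (Impagliazzo et al., 2001), rETH rules out time $\exp(n^{1-c})$ for this problem, for every $c>0$.

**Step 1 (GP smoothing on a lattice).** For integers $L$ and $T$, put
$$M=(c_\kappa L^dT)^{1/(2\nu)},\quad \mu=\lambda/M,\quad \mathbb L=L^{-1}\mathbb Z^d,\quad \mathbb B=\mathbb L\cap[-M/2,M/2]^d.$$
We will fix $L$ and let $T\to\infty$. Let $\Sigma_{zz'}=\kappa((z-z')/M)$. On $\ell^2(\mathbb L)$, the operator $T\Sigma$ has Fourier multiplier
$$S(\omega)=\sum_{k\in\mathbb Z^d}(\mu^2+|\omega+2\pi Lk|^2)^{-\alpha}.$$
Therefore $\mathrm{Id}-(\mathrm{Id}+T\Sigma)^{-1}$ is convolution with $L^{-d}G$, where
$$G(z)=(2\pi)^{-d}\int_{[-\pi L,\pi L]^d}e^{iz\cdot\omega}\frac{S(\omega)}{1+S(\omega)}\,d\omega.$$
This kernel is invariant under permutations and sign changes of the coordinates.

On the domain of integration, $S\asymp(\mu+|\omega|)^{-2\alpha}$, and its derivatives of order $k$ are at most $C_k(\mu+|\omega|)^{-k}S$. Those of $(1+S)^{-1}$ are thus at most $C_k(\mu+|\omega|)^{2\alpha-k}$. It follows, uniformly in $L\ge1$ and $\mu\le1$, that
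$$|G(z)|\le C(1+|z|)^{-\beta}.\tag{9}$$
For $|z|\le1$, use $2\alpha>d$. For $|z|>1$, replace $S/(1+S)$ by $-1/(1+S)$. If $|z|\ge1/\mu$, integrate by parts $k>\beta$ times. Otherwise first remove the region $|\omega|\lesssim1/|z|$ with a smooth cutoff; it contributes $O(|z|^{-\beta})$.

As $L\to\infty$ and $\mu\to0$, dominated convergence shows that $G(z)-g(|z|)\to0$ uniformly, where
$$g(|z|)=(2\pi)^{-d}\int_{\mathbb R^d}\frac{e^{iz\cdot\omega}}{1+|\omega|^{2\alpha}}\,d\omega$$
is an equivalent kernel in the sense of Silverman (1984).

Now let $\Gamma=\mathrm{Id}-(\mathrm{Id}+T\Sigma_{\mathbb B})^{-1}$ be the smoother on the finite box. For fixed $L$,
$$\Gamma_{zz'}=L^{-d}G(z-z')+O(M^{-2\nu-2d}),\qquad z,z'\in[-M/4,M/4]^d.\tag{10}$$
To see this, put $\mathsf A=\mathrm{Id}+T\Sigma$. Project $\mathsf A^{-1}\delta_z$, in the $\mathsf A$-inner product, onto the vectors supported in $\mathbb B$. The error in (10) is the inner product of two such projection residuals. By comparison with truncation and (9), each has squared norm at most
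$$(1+T\kappa(0))\,\|\mathbf 1_{\mathbb B^c}\mathsf A^{-1}\delta_z\|_1^2\le CM^{2\nu-4\alpha}=CM^{-2\nu-2d}.$$

**Step 2 (A rigid sign pattern).** We have $g(0)>0$. The multiplier of $g$ is $1-O(|\omega|^{2\alpha})$ with $2\alpha>2$, so $\int|z|^2g(|z|)\,dz=0$. Hence $g$ takes negative values.

Moreover, $g$ is analytic on $(0,\infty)$. Indeed, $g(t)$ is a constant multiple of
$$\mathrm{Re}\int_0^\infty e^{it\omega_1}\int_{\mathbb R^{d-1}}\frac{d\omega'}{1+(\omega_1^2+|\omega'|^2)^\alpha}\,d\omega_1.$$
The inner integral is holomorphic and $O((1+|\omega_1|)^{-1-2\nu})$ for $0\le\arg\omega_1\le\pi/(4\alpha)$. Rotating the contour to the upper ray proves analyticity.

Choose a rational $b>0$ with $g(2b)<0$ and $g(\sqrt2b)\ne0$, and set
$$J(t)=2g(t)-g(t-2b)-g(t+2b).$$
If $J$ vanished on a half-line, $g$ would be affine along progressions of step $2b$ there. Decay and analyticity would then force $g=0$. So $J$ is not eventually zero, while $t^4J(t)\to0$.

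Let $p$ maximize $t^4|J(t)|$ on $[p_0,\infty)$, where $p_0$ is large. Then $|J(kp)|\le k^{-4}|J(p)|$. After perturbing $p$ to a rational number, we still have
$$\sum_{k\ge2}k|J(kp)|<\tfrac12|J(p)|.\tag{11}$$

Fix a large $L$ with $Lb,Lp\in\mathbb Z$. By (9) and uniform convergence, these strict inequalities hold with $G$ in place of $g$, with a fixed margin, for all large $T$. In particular $G(0)$ and $G_\times:=G(be_1+be_2)$ are bounded away from zero. From now on $J$ is formed from $G$.

Let $\varsigma=\operatorname{sign}J(p)$ and define
$$\chi(kp\pm b)=\pm\varsigma^k\qquad(k\in\mathbb Z),$$
with $\chi=0$ elsewhere. This pattern has period $2p$ and mean zero, and it is odd about every multiple of $p$.

Place spins $s_z\in\{\pm1\}$ on finitely many consecutive pairs $\{kp-b,kp+b\}$ along an axis. Let $D$ be the number of sign changes of $s\chi$. Then
$$\langle s,Gs\rangle\le\langle\chi,G\chi\rangle-c_0D\tag{12}$$
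for a constant $c_0>0$, where both forms are restricted to these sites.

To prove (12), suppose first that a pair has equal spins. Flipping one gains $4|G(2be_1)|$ within the pair. It loses at most $Cp^{-\beta}$ elsewhere, with $C$ independent of $L$, and it changes $D$ by at most two. For $p_0$ large, this reduces the proof to configurations in which every pair has opposite spins.

In such a configuration each sign change costs $4|J(p)|$ between adjacent pairs. At distance $kp$, at most $kD$ interactions differ from those of $\chi$, each by $4|J(kp)|$. Now (11) gives (12).

**Step 3 (Wires and junctions).** Let $R$ be a multiple of $2p$ with $M^{\eta_0}\le R\le M$, for some fixed $\eta_0>0$. A *wire* is an axis-parallel segment with endpoints in $R\mathbb Z^d$. If its direction is $j$, its *sites* are the points $x\pm be_j$ with $x\in p\mathbb Z^d$ on the segment. Its reference pattern is $\chi(z_j)$.

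Consider $W$ wires in $[-M/8,M/8]^d$, with every endpoint at distance at least $R$ from all other wires. Designate some distinct crossing points $x$ as *junctions*. Each joins two specified wires and carries a sign $\varepsilon_x$, and each wire has at most $\Delta$ junctions.

At a junction between directions $j$ and $j'$, mark the site $x+be_j$ and one of the sites $x\pm be_{j'}$. Choose the latter so that $\pm G_\times$ has sign $\varepsilon_x$. For constants $B$ and $\delta$, give a site $z$ in direction $j$ the amplitude $a_z=B^j+\delta\mathbf 1\{z\text{ marked}\}$, and define
$$\mathcal E(s)=\sum_{z,z'}G(z-z')a_za_{z'}s_zs_{z'}.$$

On wire $e$, let $\zeta_e$ be the first value of $s\chi$ and let $D_e$ count its sign changes. Put
$$D=\sum_eD_e,\qquad \mathcal H(\zeta)=\sum_{x\text{ joining }e,e'}\varepsilon_x\zeta_e\zeta_{e'}.$$
We claim that, for $B$ large and then $\delta$ small,
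$$\mathcal E(s)\le\mathcal E_0+2\delta^2|G_\times|\,\mathcal H(\zeta)-cD+O(W/R),\tag{13}$$
with equality up to $O(W/R)$ when $D=0$. Here $\mathcal E_0$ does not depend on $s$.

*Field of one wire.* Let $\Phi_e(y)=\sum_{z\in e}G(y-z)s_z$. Let $\partial e$ consist of the endpoints of $e$ and the locations of its sign changes. For a site $y$ of another wire,
$$|\Phi_e(y)|\le C\sum_{x\in\partial e}(1+|x-y|)^{1-\beta}+O(M^{-2d}).\tag{14}$$
If the projection of $y$ onto the line of $e$ lies outside $e$, this follows directly from (9). Otherwise compare $s$ with the infinite pattern $\pm\chi$ that agrees with it around the projection. By (9), their difference contributes at most the sum in (14). It remains to bound the field of the infinite pattern.

If $y$ lies on a wire in another direction, then $y_j\in R\mathbb Z$, where $j$ is the direction of $e$. The field is exactly zero, because $\chi$ is odd about $y_j$ and $G$ is even in that coordinate.

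If $y$ lies on a parallel wire, expand $\chi$ into its finitely many Fourier modes, all of nonzero frequency. At each such frequency, $S/(1+S)$ is smooth in the transverse variables, uniformly in $\mu$. The field is therefore $O(R^{-k})$ for every $k$. This proves (14).

Since $\beta>d+2$, summing (14) over sites gives
$$\sum_{y\notin e}|\Phi_e(y)|\le C(D_e+1/R),\qquad \sum_{y\text{ on other parallel wires}}|\Phi_e(y)|\le C(D_e+1)/R.\tag{15}$$

*Terms of order zero in $\delta$.* By (12), a wire in direction $j$ loses at least $c_0B^{2j}D_e$ of self-energy. By (15), its interaction with all wires in lower directions is $O(B^{2j-1}(D_e+1/R))$. Its interaction with parallel wires is $O(B^{2j}(D_e+1)/R)$. For large $B$ and $R$, the total is at most a constant minus $c_0D/2$, up to $O(W/R)$.

*Terms of order one.* The interaction of a mark with its own wire is independent of $s$ if that wire has no sign change, and is bounded otherwise. Its interaction with the other wires is controlled by (15). These terms equal a constant plus $O(\delta(D+W/R))$.

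*Terms of order two.* Marks at different junctions contribute $O(W/R)$ in total. The two marks at $x$ contribute $2\delta^2|G_\times|\varepsilon_x\zeta_e\zeta_{e'}$, unless one of their wires has a sign change. These exceptions total $O(\delta^2D)$.

Choosing $\delta$ small proves (13) and its equality case.

**Step 4 (Laying out a graph).** We route edges through intermediate points, in the manner of Valiant (1982). Put $q=\lceil n^{1/(d-1)}\rceil$ and measure coordinates in units of $R$. Identify the vertices with distinct points $i\in\{1,\dots,q\}^{d-1}$. Represent $i$ by the line $\mathcal L_0(i)=(i,*)$, where $*$ denotes the free coordinate.

Let $C_1=4d\Delta$. For each edge $\{i,i'\}$ in turn, choose $k\in\{q+1,\dots,q+C_1q\}^{d-1}$ and define
$$\mathcal L_j(i)=(k_1,\dots,k_{j-1},*,i_{j+1},\dots,i_{d-1},k_{d-1}),\qquad 1\le j\le d-1,$$
and likewise for $i'$.

For uniform $k$, the line $\mathcal L_j(i)$ is uniform among $(C_1q)^j$ possibilities. At most $\Delta q^j$ of these have been used, because at most $q^j$ vertices share the suffix $(i_{j+1},\dots,i_{d-1})$. Since $2(d-1)\Delta/C_1<1$, exhaustive search finds a $k$ for which all these lines are unused.

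Let $j_*$ be the first index with $\mathcal L_{j_*}(i)=\mathcal L_{j_*}(i')$. Represent the edge by the chain
$$\mathcal L_0(i),\ \dots,\ \mathcal L_{j_*}(i)=\mathcal L_{j_*}(i'),\ \dots,\ \mathcal L_0(i').$$
Consecutive lines cross at points $(k_1,\dots,k_j,i_{j+1},\dots,i_{d-1},k_{d-1})$, or their counterparts for $i'$. Such a point determines $j$ and $\mathcal L_{j+1}$, and hence the edge. Together with the minimality of $j_*$, this shows that all these points are distinct.

Make them junctions, with exactly one negative sign in each chain. Restrict every free coordinate to $[0,(C_1+1)q+1]$. This gives $\Theta(n)$ wires satisfying the conditions of Step 3.

A chain can satisfy all its junctions exactly when its two vertex wires have opposite signs. Otherwise its best value is lower by two. Thus $\max\mathcal H$ equals a known constant plus twice the maximum cut.

If $Rq=o(M)$, we place $\Theta((M/(Rq))^d)$ copies of this layout in $[-M/8,M/8]^d$, at mutual distance at least $R$. Then
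$$W\asymp M^d/(R^dq),\tag{16}$$
and $\max\mathcal H$ differs by at least $cW$ between the two cases of Gap Max-Cut.

**Step 5 (The dataset).** Map $\mathbb B$ into the unit cube by $z\mapsto z/M+(\tfrac12,\dots,\tfrac12)$. At each point place $T$ pairs of observations, so that $N=2T|\mathbb B|\asymp M^{2\nu+d}$.

An ordinary pair has responses $0,0$ and weights $(1,0),(0,1)$. At each wire site, replace $t=\lfloor\epsilon_0T\rfloor$ ordinary pairs by pairs with responses $\pm Ya_z/\sqrt2$ and weights $(\tfrac12,\tfrac12)$. Here $Y=\log N$ and $\epsilon_0$ is a small constant. There are $O(M^dR^{1-d})$ wire sites, so $|y|^2=o(N)$.

Perturbing inputs and responses by $N^{-C}$ changes every nonzero $Z_r$ by a factor $1+o(1)$. We may thus take the data rational and the inputs distinct, so that the weights are a function of the input. We analyze the unperturbed instance.

The processes $u=(f_1+f_2)/\sqrt2$ and $v=(f_1-f_2)/\sqrt2$ are independent copies of the prior. Up to a constant, every pair contributes $e^{-(u_z^2+v_z^2)/2}$ to the likelihood. A replaced pair contributes a further factor, with one term for each of its four assignments. Hence
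$$Z=Z_0\,\mathbb E\prod_{z\text{ wire site}}\big(e^{Ya_zv_z}+e^{-Ya_zv_z}+e^{u_zv_z}+e^{-u_zv_z}\big)^t.\tag{17}$$
Now $u$ and $v$ are independent $\mathcal N(0,\Gamma/T)$ vectors, and $\log Z_0$ is computable in polynomial time.

Call an assignment *pure* if, at each site $z$, all $t$ factors select $e^{s_zYa_zv_z}$ for a single sign $s_z$. Its term in (17) is
$$e^{\Theta(s)},\qquad \Theta(s)=\frac{t^2Y^2}{2T}\langle as,\Gamma as\rangle.$$
We show that the pure assignments carry a fraction $1-o(1)$ of the sum.

A general term is $\mathbb E\exp(h^\top v+u^\top\mathsf Dv)$. Here $h_z=Ya_zl_z$ and $\mathsf D=\mathrm{diag}(l'_z)$, for integers with $|l_z|+|l'_z|\le t$. Put $k_z=t-|l_z|$. Integrate over $u$, use $\Gamma\preceq\mathrm{Id}$, and shift $v$ by $\Gamma h/T$. The term is at most
$$\exp\Big(\frac{h^\top\Gamma h}{2T}+\frac{|\mathsf D\Gamma h|^2}{T^3}\Big)\,\mathbb E\,e^{|\mathsf Dv|^2/T}.$$

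The last factor is at most $\prod_z(1-2{l'_z}^2/T^2)^{-1/2}\le e^{\sum_zk_z}$. By (9) and (10), $|(\Gamma h)_z|\le CYt$ at wire sites. Since ${l'_z}^2\le tk_z$, the second term in the exponent is at most $C\epsilon_0^3Y^2\sum_zk_z$.

For the first term, let $s_z$ be independent signs with means $l_z/t$. Since $\Gamma_{zz}\ge c$,
$$\frac{h^\top\Gamma h}{2T}=\mathbb E_s\Theta(s)-\frac{Y^2}{2T}\sum_z\Gamma_{zz}a_z^2(t^2-l_z^2)\le\mathbb E_s\Theta(s)-c\epsilon_0Y^2\sum_zk_z.$$
For small $\epsilon_0$, Jensen's inequality now bounds the general term by
$$\sum_se^{\Theta(s)}\prod_z\frac{1+s_zl_z/t}{2}\,e^{-c'Y^2k_z}.$$

At one site, at most $2(4t)^k$ assignments have $k_z=k$, and they are symmetric under $l_z\mapsto-l_z$. Summing over them gives a factor of at most $\sum_{k\ge0}(4t)^ke^{-c'Y^2k}=1+o(1/N)$ per site. Therefore
$$Z=(1+o(1))\,Z_0\sum_se^{\Theta(s)}.\tag{18}$$

**Step 6 (Final bounds).** By (10), $\Theta(s)=\vartheta\,(\mathcal E(s)+o(1))$ uniformly in $s$, where
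$$\vartheta=\frac{t^2Y^2}{2TL^d}\asymp T\log^2N.$$
A spin configuration is determined by $\zeta$ and its sign changes, so
$$\sum_se^{-c\vartheta D}\le2^W(1+e^{-c\vartheta})^N\le2^{W+1}.$$
Combining this with (13) and (18) yields
$$\log Z=\log Z_0+\vartheta\Big(\mathcal E_0+2\delta^2|G_\times|\max_\zeta\mathcal H(\zeta)+o(W)\Big).\tag{19}$$

The numbers $\mathcal E_0$ and $G_\times$ can be computed accurately enough from $\Gamma$, by (10). By (16), the two cases of Gap Max-Cut therefore separate $\log Z$, around a computable threshold, by at least
$$cTW\asymp N/(R^dq).$$

Take $\eta'>0$ small, and choose $T$ and $R$ so that
$$q\asymp N^{\theta-2d\eta'},\qquad R\asymp N^{\eta'}.$$
Then $N$ is polynomial in $n$, and $Rq=o(M)$ because $\theta\le1/(2\nu+d)$. The separation is at least $cN^{1-\theta+d\eta'}$, which proves that (a) is NP-hard.

Moreover, $n\asymp N^{(d-1)(\theta-2d\eta')}$. If $2d(d-1)\eta'<\eta$, a running time of $\exp(N^{(d-1)\theta-\eta})$ is at most $\exp(n^{1-c})$ for some $c>0$. This contradicts rETH.

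For (b), list the ordinary pairs first. They make up at least half of the observations, and their marginal likelihood is an explicit Gaussian density. Every longer prefix is a valid instance, since $|y|^2=o(N)$. Adding the remaining log predictive densities gives $\log Z$ within $O(N^{1-\theta})$, which is below the separation. For a randomized algorithm, take medians of repeated calls.

Finally, (13), (18) and the count above show that a posterior assignment is pure and satisfies $\mathcal H(\zeta)\ge\max\mathcal H-o(W)$ with probability $1-o(1)$. The vertex wires of some copy then define a cut within $o(n)$ of the maximum. A sampler with total variation error $1/2$ finds such a cut with probability at least $1/2-o(1)$, and a few repetitions decide Gap Max-Cut. Taking $\theta=1/(2\nu+d)$ completes the proof. ∎
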